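\documentclass[english,aps,manuscript]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hd}{\hat{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\prf}{\smallskip\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Single-feature consensus and sharp consensus times in societies of perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a rigorous analysis of the equilibrium of Neirotti's model of opinion formation, in which $M$ interacting perceptrons respond to a social rule $B$ on $\alpha N$ random issues, each made of $N$ binary features. We take $N\to\infty$ at fixed inverse temperature $0<\beta<\infty$, and our estimates are uniform in $M$. On a directed network whose energy per issue has a unique minimizer, each agent sides with $B$ or with $-B$, at a mean distance of order $1/\alpha$. On regular networks we find a new phase around the critical interaction $H=1$: for large $\alpha$, most agents ignore $B$ and judge almost every issue by one feature, which they share with their neighbors. At $H=1$, typical neighbors disagree with probability asymptotic to $1/[(1-\ee^{-\beta})\alpha\log\alpha]$. If the cuts of the regular network have weight bounded below, the new phase lasts until
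$\alpha\sim2(1-1/M)\log(1/|1-H|)/(\beta|1-H|)$ as $H\to1$, and a consensus for or against $B$ then replaces it. In the fully connected society this change is discontinuous. We also find, for large $\alpha$, the exponential size of the largest cell that binary patterns cut from the coupling space of a perceptron. It is far larger than for Gaussian patterns.
\end{abstract}

\maketitle

In this letter we determine how much information a society of adaptive agents needs before it unites for or against a social rule $B$, and what it does in the meantime. The model is due to Neirotti \cite{neirotti}, who studied the fully connected case by the replica method and took the volume of information $\alpha$ as the measure of time. That analysis predicts a full consensus at a finite time $\alpha_d$, in favor of $B$ when the interaction $H$ is below 1 and against $B$ when it is above 1. It predicts no consensus at $H=1$, and it leaves other networks open. Neirotti and Caticha \cite{caticha} later treated a closely related energy on random graphs, again with replicas, and found overlaps that approach one as $\alpha^{-2}$ at low temperature. The rigorous free energy formulas for spherical perceptrons in \cite{tirozzi,openai} concern a single unit.

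We confirm the predicted direction of the consensus and extend it to directed networks with a unique optimal set of dissenters, but we show that $\alpha_d$ is infinite (Theorem 1). Our main results concern regular networks, large $\alpha$ and $H$ near 1. There the agents agree with each other long before they take a position on $B$, and they do so by attending to a single feature of the issues. Theorem 2 gives the exact asymptotic laws of this phase at $H=1$. Theorem 3 locates its boundary, with the sharp constant, on networks whose cuts have weight bounded below. The replica calculations miss the phase because they treat the fields acting on the agents as Gaussian.

An issue is a string $\xi\in\{\pm1\}^N$ of $N$ features. A unit vector $x\in\mathbb{R}^N$ holds the opinion $\sigma_x(\xi)=\mathrm{sgn}(x\cdot\xi)$, with $\mathrm{sgn}\,0=1$. The agents are unit vectors $J_1,\dots,J_M$ with $M\ge2$. As in \cite{neirotti} the rule is $B=(1,\dots,1)/\sqrt N$, and we take $N$ odd so that $B$ has no ties. The society is shown $P=\alpha N$ independent uniform issues $\xi^1,\dots,\xi^P$; rounding $P$ has no effect below. Agent $b$ influences agent $a$ with strength $\eta_{ab}\ge0$, and $\eta_{aa}=0$. If $S_\mu$ is the set of agents who contradict $B$ on $\xi^\mu$, the energy of \cite{neirotti} is
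\begin{equation}
E=\sum_{\mu=1}^PF(S_\mu),\qquad F(S)=|S|-\sum_{a,b\in S}\eta_{ab}.
\end{equation}
The Gibbs measure is $Z^{-1}\ee^{-\beta E}\prod_a\dd J_a$, where $\dd J_a$ is the uniform probability on the sphere and $0<\beta<\infty$.

We write $d(x,y)$ for the probability that $x$ and $y$ disagree on a fresh issue, and $\hd(x,y)$ for the fraction of the $P$ issues on which they disagree. Both satisfy the triangle inequality. Put $w_{ab}=(\eta_{ab}+\eta_{ba})/2$. The network is \emph{regular}, with interaction $H$, if $\sum_bw_{ab}=H$ for every $a$. In that case $F(S)=(1-H)|S|+\sum_{a\in S,b\notin S}w_{ab}$. After dropping a constant, which we also drop from $Z$,
\begin{equation}
\frac EP=|1-H|\sum_a\hd(J_a,B_*)+\sum_{a<b}w_{ab}\,\hd(J_a,J_b),\label{energy}
\end{equation}
where $B_*=B$ for $H\le1$ and $B_*=-B$ for $H>1$. The fully connected society has $\eta_{ab}=H/(M-1)$, so the parameter of \cite{neirotti} is $H_0=HM/(M-1)$.

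Throughout, $N\to\infty$ at fixed $\alpha$. A property holds \emph{typically} if, on a set of issues whose probability tends to one, its Gibbs probability is at least $1-\ee^{-\epsilon NM}$. The set of issues and the number $\epsilon>0$ are the same for all $M$ and all networks allowed in the statement, so $M$ may grow with $N$ at any rate. Positive constants $c,C$ may depend on the fixed parameters of a statement, but not on $\alpha$, $N$, $M$ or the network. The symbols $o_N(1)$ and $o(N)$ refer to $N\to\infty$. All other asymptotic symbols refer to the subsequent limit $\alpha\to\infty$. We denote the Gaussian density by $\varphi$ and its tail by $\HH(v)=\int_v^\infty\varphi$, and we set
\[
L=\log\alpha,\qquad \ell=\tfrac12\log(2L).
\]

Two standard facts will be used repeatedly. First, a spherical cap of radius $r\le1$ has measure at least $(cr)^N$, and a cap of any radius $r$ has measure at most $(Cr)^{N-1}$. Second, the sets $\{\sigma_x\ne\sigma_y\}$ form a class of Vapnik--Chervonenkis dimension at most $CN$. Hence \cite{vapnik}, for $\alpha\ge3$ and with probability tending to one, all pairs $x,y$ satisfy
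\begin{equation}
d\le2\hd+CL/\alpha,\qquad|d-\hd|\le C\sqrt{L/\alpha}.\label{vc}
\end{equation}
We assume (\ref{vc}) whenever $\alpha$ is large.

We begin with general directed networks. Because $B$ gives equal weight to all features, disagreement with $B$ is comparable to distance.

\head{Lemma 1.} \emph{Uniformly in $y$, $\;c|y-B|-o_N(1)\le d(y,B)\le C|y-B|+o_N(1)$.}

\prf Take any sequence of vectors $y=RB+v$ with $v\perp B$. At most $\sqrt N$ coordinates have $|v_i|>N^{-1/4}$, and they contribute variance $o_N(1)$ to $\xi\cdot B$. On the other coordinates the central limit theorem applies to $(\xi\cdot B,\xi\cdot v)$, with covariance $o_N(1)$. So, along a subsequence, $R$ converges and $(\xi\cdot B,\xi\cdot y)$ converges in law to $(z,Rz+T)$. Here $z$ is standard Gaussian, and $T$ is symmetric and independent of $z$, with $\EE T^2=1-R^2$ and $\EE T^4\le3(1-R^2)^2$.

The probability that $z(Rz+T)<0$ is at least $1/2$ if $R<0$. If $R\ge0$ it equals $\frac12\PP(R|z|<|T|)$, which is at least $c\sqrt{1-R^2}$ by the Paley--Zygmund inequality. If $R\ge1/2$ it is at most $C\,\EE|T|$, and ties have probability zero. For $R<1/2$ the upper bound is trivial. \done

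\head{Theorem 1.} \emph{Fix $\beta,g,\Lambda>0$. Consider any network with a set of agents $S_*$ such that
\begin{equation}
g\,|S\triangle S_*|\le F(S)-F(S_*)\le\Lambda\,|S\triangle S_*|\quad\text{for all }S.\label{gap}
\end{equation}
Let $B_a=-B$ for $a\in S_*$ and $B_a=B$ otherwise. For every $\alpha\ge1$, typically}
\[
\frac c\alpha\le\frac1M\sum_a|J_a-B_a|\le\frac C\alpha .
\]

A given network satisfies (\ref{gap}) for some $g,\Lambda$ exactly when $F$ has a unique minimizer. A regular network with $H\ne1$ satisfies it with $g=|1-H|$, $\Lambda=1+2H$ and $B_a=B_*$.

\prf Subtract $PF(S_*)$ from $E$. The result lies between $g$ and $\Lambda$ times $P\sum_a\hd(J_a,B_a)$. By the symmetry $y\to-y$, the integrals below are the same for $B$ and $-B$.

The average of $\hd(y,B)$ over the cap $|y-B|\le1/\alpha$ is at most $C/\alpha$ with probability tending to one, by Lemma 1 and the law of large numbers. Jensen's inequality on this cap gives $Z\ge(c/\alpha)^{NM}$.

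Lemma 1 also gives a constant $c_1>0$ such that
\[
\EE\,\ee^{-\beta gP\hd(y,B)}\le\ee^{-(1-\ee^{-\beta g})Pd(y,B)}\le\ee^{-2c_1P|y-B|+o(N)}.
\]
The cap estimate gives $\int\ee^{-rN|y-B|}\dd y\le(C/r)^N$ for fixed $r>0$ and large $N$. By Markov's inequality, $\int\ee^{-\beta gP\hd(y,B)+c_1P|y-B|}\dd y\le(C/\alpha)^N$ with probability tending to one. The Gibbs mean of $\exp(c_1P\sum_a|J_a-B_a|)$ is therefore at most $C^{NM}$, which proves the upper bound.

For the lower bound, take $r=K\alpha$. The set $\{\sum_a|J_a-B_a|\le M/(K\alpha)\}$ has measure at most $(\ee C/K\alpha)^{NM}$. For a large constant $K$ this is below $\ee^{-NM}Z$. \done

Near $H=1$ the first term of (\ref{energy}) is weak, and the outcome depends on which opinions can be shared at the smallest cost in entropy. We now measure this cost. Let $e_1,\dots,e_N$ be the coordinate vectors. Let $e(x)$ be a vector $\pm e_k$ nearest to $x$, and let
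\[
\varrho(x)=\sqrt{1-\|x\|_\infty^2}
\]
be the distance from $x$ to that axis. The vector $\pm e_k$ judges every issue by its $k$th feature alone. By Chebyshev's inequality,
\begin{equation}
d(x,e(x))\le2\varrho(x)^2.\label{cheb}
\end{equation}
Put $\tau=\alpha^{-10}$. With minima taken over sets $I$ of at most $3\sqrt N$ coordinates, define
\begin{align*}
\bar s(x)&=\max\{\tau,\ \min_I\mathrm{dist}(x,\mathrm{span}\{e_i:i\in I\})\},\\
\bar t(x,y)&=\max\{\tau,\ \min_I\mathrm{dist}(y,\mathrm{span}\{x,e_i:i\in I\})\}.
\end{align*}
Note that $\bar t(x,y)\le\bar s(y)$. The logarithms of these quantities bound the entropy of an agent.

\head{Lemma 2.} \emph{We have $\int\bar s(x)^{-N}\dd x\le\ee^{o(N)}$ and $\sup_x\int\bar t(x,y)^{-N}\dd y\le\ee^{o(N)}$. Consequently, with $t_1=\bar s(J_1)$ and $t_a=\bar t(J_{a-1},J_a)$ for $a\ge2$, every measurable $\Psi$ satisfies}
\begin{equation}
\frac1N\log\int\ee^{N\Psi(J)}\prod_a\dd J_a\le\sup_J\Big(\Psi(J)+\sum_a\log t_a\Big)+M\,o_N(1).\label{entropy}
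\end{equation}

\prf Let $m=\lfloor3\sqrt N\rfloor+1$. The squared distance from a uniform unit vector to a subspace of dimension $m$ has the law $\mathrm{Beta}(\frac{N-m}2,\frac m2)$. So the distance is at most $r$ with probability at most $N^mr^{N-m}$. There are at most $N^m$ sets $I$. Integrating over $\tau\le r\le1$ bounds both integrals by $1+N^{2m+1}\tau^{-m-1}=\ee^{o(N)}$. To obtain (\ref{entropy}), multiply and divide by $\prod_at_a^N$ and integrate $J_M,\dots,J_1$ in turn. \done

The next lemma says that only a coordinate axis keeps almost all issues at the greatest possible margin. Its proof is the usual hypercontractive argument for the Friedgut--Kalai--Naor theorem \cite{fkn}.

\head{Lemma 3.} \emph{Let $V=\sum_iv_i\xi_i+rz$, with $z$ an independent standard Gaussian and $\EE V^2\le1$. Put $\varrho^2=\EE V^2-\max_iv_i^2$. Then $\PP(|V|\le1-c\varrho)\ge c$ for an absolute constant $c\in(0,1)$.}

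\prf Let $m=\EE V^2$ and $Q=V^2-m$. Then $\EE Q^2=2m^2-2\sum_iv_i^4\ge2m\varrho^2$. Since $Q$ has degree two, Bonami's inequality gives $\|Q\|_4\le3\|Q\|_2$. By H\"older's inequality, $\EE\max(-Q,0)=\frac12\EE|Q|\ge\|Q\|_2/18$. The Paley--Zygmund inequality now gives $Q\le-\|Q\|_2/36$ with probability at least $36^{-2}$. On this event $V^2\le1-\varrho/36$ if $m\ge1/2$, and $V^2\le1/2$ otherwise. \done

Given $x$ and $y$, let $I$ consist of the indices of $e(x)$ and $e(y)$ and of all $i$ with $\max(|x_i|,|y_i|)>N^{-1/4}$. Then $|I|\le3\sqrt N$. Let $x',y'$ be the restrictions of $x,y$ to the other coordinates, and put
\[
s=|x'|,\qquad t=\mathrm{dist}(y',\mathbb Rx'),\qquad\varrho_x^2=\varrho(x)^2-s^2,\qquad\varrho_y^2=\varrho(y)^2-t^2 .
\]
The last two quantities are nonnegative. If $\bar s(x)$ and $\bar t(x,y)$ exceed $\tau$, then $s\ge\bar s(x)$ and $t\ge\bar t(x,y)$. The following estimate for two agents who nearly always agree is the basis of all that follows.

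\head{Lemma 4.} \emph{Fix $K\ge2$, and let $\alpha$ and then $N$ be large. Suppose that $s,t\ge\tau$ and $d(x,y)\le L^3/\alpha$. Then, with an absolute constant $\theta\in(0,1)$,}
\begin{align}
\log t&\le-\ell-\theta\varrho_y+C\log L/L,\label{pa}\\
\log s&\le-\ell-\theta\varrho_x+C\log L/L\qquad\text{if }t\ge L^{-K},\label{pb}\\
t\,(1-2d(x,B))^2&\le CL^3/\alpha.\label{pc}
\end{align}

\prf Let $X_I$ and $Y_I$ be the contributions of $I$ to $\xi\cdot x$ and $\xi\cdot y$. Put $r=x'\cdot y'/s$. With independent standard Gaussians $z_1,z_2$, define
\[
X=X_I+sz_1,\qquad Y=Y_0+tz_2,\qquad Y_0=Y_I+rz_1 .
\]
The covariance matrix of $(\xi\cdot x',\xi\cdot y')$ has least eigenvalue at least $\tau^4/2$, and the coefficients are at most $N^{-1/4}$. The Berry--Esseen theorem for convex sets \cite{bentkus} therefore lets us replace $(\xi\cdot x,\xi\cdot y)$ by $(X,Y)$, given the features in $I$, with a uniform error $o_N(1)$. In particular $\PP(XY<0)\le2L^3/\alpha$.

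Condition on everything except $z_2$. The sign of $X$ is then fixed, and $Y$ takes each sign with probability at least $\HH(|Y_0|/t)$. Lemma 3, applied to $Y_0$, gives
\[
2L^3/\alpha\ge\EE\,\HH(|Y_0|/t)\ge c\,\HH\big((1-\theta\varrho_y)/t\big).
\]
Thus $(1-\theta\varrho_y)/t\ge\sqrt{2L-C\log L}$. This proves (\ref{pa}) and shows that $t\le CL^{-1/2}$.

Next condition only on the features in $I$, and put $z_0=-X_I/s$. For $0<v\le t$, the variable $X$ has opposite signs at $z_1=z_0+v$ and $z_1=z_0-v$. The conditional means of $Y$ at these two points differ by at most $2t$, and its conditional standard deviation is $t$. So the two conditional probabilities of $XY<0$ add up to at least $2\HH(1)$. Integrating over $v$ gives
\begin{equation}
2L^3/\alpha\ge2\HH(1)\,t\;\EE\,\varphi(|X_I|/s+t).\label{soft}
\end{equation}
If $t\ge L^{-K}$, Lemma 3 applied to $X_I$ now yields $(1-\theta\varrho_x)/s+t\ge\sqrt{2L-C\log L}$. Since $t\le CL^{-1/2}$, this proves (\ref{pb}).

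Finally, outside an event of probability $o_N(1)$, $\sigma_B$ equals the sign of $\sum_{i\notin I}\xi_i$. That sign is independent of $X_I$ and has mean $o_N(1)$. Hence
\[
|1-2d(x,B)|=|\EE\,\sigma_x\sigma_B|\le2\PP(\sigma_x\ne\mathrm{sgn}X_I)+o_N(1)=2\,\EE\,\HH(|X_I|/s)+o_N(1).
\]
For $v\ge0$ we have $\HH(v)^2\le C\varphi(v+1)$. So (\ref{pc}) follows from the Cauchy--Schwarz inequality and (\ref{soft}). \done

An agent near an axis attains the entropy $-\ell$ allowed by (\ref{pa}). To state this precisely, put
\[
A=(1-\ee^{-\beta})\alpha,\qquad p=\frac1{2AL},
\]
and define $\kappa_0$, $s_0$ and $f_0$ by
\[
\HH(\kappa_0)=p,\qquad s_0=(1+\kappa_0^2)^{-1/2},\qquad f_0=\log s_0-\frac1{2L}.
\]
Then $\kappa_0^2=2L+O(\log L)$ and $f_0=-\ell+O(\log L/L)$. Let $Z_1(\beta')=\int\ee^{-\beta'P\hd(y,e_1)}\dd y$.

\head{Lemma 5.} \emph{For large $\alpha$ and $N$, every set of issues and every $\beta'\le2\beta$, we have $N^{-1}\log Z_1(\beta')\ge-\ell-C\log L/L$. Moreover, $N^{-1}\log Z_1(\beta)\ge f_0-o(1/L)$ with probability tending to one.}

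\prf Consider the vectors $y=\sqrt{1-s^2}\,e_1+sv$, where $(1-1/N)s_0\le s\le s_0$ and $v$ is a unit vector orthogonal to $e_1$ with $\|v\|_\infty\le N^{-1/4}$. They have measure $s_0^N\ee^{o(N)}$. Let $\pi_0$ be the uniform law on these $v$. If $y$ disagrees with $e_1$ on $\xi^\mu$, then $v$ belongs to $D_\mu=\{v:\xi_1^\mu\,(\xi^\mu\cdot v)\le-\kappa_0\}$. All issues have the same length, so $\pi_0(D_\mu)=p+o_N(1)$ for each of them. By Jensen's inequality,
\[
U_k:=\int\exp\Big(-\beta'\sum_{\mu\le k}\mathbf 1_{D_\mu}\Big)\dd\pi_0\ge\ee^{-CN/L}\qquad(k\le P).
\]
Since $Z_1(\beta')\ge s_0^N\ee^{o(N)}U_P$, the first claim follows.

For the second claim take $\beta'=\beta$ and add the issues one at a time, as in the cavity method \cite{talagrand}. Let $\pi_k$ be the probability measure whose normalizing constant is $U_k$. Its density with respect to $\pi_0$ is at most $\ee^{CN/L}$. Two independent uniform directions have overlap above $1/2$ with probability at most $\ee^{-(N-1)/8}$. For large $\alpha$, two independent samples $v,v'$ of $\pi_k$ therefore satisfy $|v+v'|^2\le3$ with probability $1-o_N(1)$.

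Put $m_k=\pi_k(D_{k+1})$ and condition on the first $k$ issues. The Berry--Esseen theorem gives $\EE m_k=p+o_N(1)$. Hoeffding's inequality for $\xi^{k+1}\cdot(v+v')$ gives
\[
\EE m_k^2\le\ee^{-2\kappa_0^2/3}+o_N(1)=\alpha^{-4/3+o(1)}.
\]
The increment $\log(U_{k+1}/U_k)=\log(1-(1-\ee^{-\beta})m_k)$ lies in $[-\beta,0]$, and its conditional mean is thus at least $-(1-\ee^{-\beta})p-\alpha^{-5/4}$. By Azuma's inequality, $N^{-1}\log U_P\ge-1/(2L)-2\alpha^{-1/4}$ with probability tending to one. \done

We can now describe the critical line. Call a pair $(x,y)$ \emph{$\delta$-aligned} if $e(x)=e(y)$ and, with $e$ denoting this common vector, each of the six numbers
\begin{gather*}
2L\varrho(x)^2,\qquad2L\varrho(y)^2,\qquad2L(1-x\cdot y),\\
2AL\,d(x,e),\qquad2AL\,d(y,e),\qquad AL\,d(x,y)
\end{gather*}
is within $\delta$ of 1.

\head{Theorem 2.} \emph{Fix $\beta,\delta>0$ and let $\alpha\ge\alpha_0(\beta,\delta)$. On every regular network with $H=1$, typically the links $\{a,b\}$ for which $(J_a,J_b)$ is not $\delta$-aligned carry at most a fraction $\delta$ of the total weight $\sum_{a<b}w_{ab}$.}

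Thus typical neighbors use the same single feature and satisfy
\begin{equation}
d(J_a,J_b)\sim\frac1{(1-\ee^{-\beta})\,\alpha\log\alpha},\qquad1-J_a\cdot J_b\sim\frac1{2\log\alpha}.\label{laws}
\end{equation}
In the fully connected society, one feature and one sign are common to all but a fraction $\delta$ of the agents.

\prf Let $\Phi(x,y)=\log\bar s(x)+\log\bar t(x,y)-A\,d(x,y)$. We claim that
\begin{equation}
\Phi\le2f_0+o(1/L)\ \text{ for all pairs},\qquad\Phi\le2f_0-c_2/L\ \text{ for pairs not $\delta$-aligned},\label{claim}
\end{equation}
with a constant $c_2\in(0,1)$.

It suffices to consider pairs with $\Phi\ge2f_0-1/L$. For these, $s\ge\bar s\ge c/L$, $t\ge\bar t\ge c/L$ and $A\,d(x,y)\le2\ell+1$. So Lemma 4 applies with $K=2$. Comparing (\ref{pa}) and (\ref{pb}) with $\Phi\ge-2\ell-O(\log L/L)$ gives
\[
\varrho_x,\varrho_y=O(\log L/L),\qquad s^2,\ t^2,\ \varrho(x)^2,\ \varrho(y)^2=\frac{1+o(1)}{2L}.
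\]
Distinct vectors $\pm e_k$ disagree with probability at least $1/2$, so (\ref{cheb}) forces $e(x)=e(y)=e$. The components $x^\perp,y^\perp$ orthogonal to $e$ satisfy $|x^\perp\cdot y^\perp|\le(\varrho_x+s)\varrho_y=o(1/L)$. Therefore
\[
1-x\cdot y=\frac{1+o(1)}{2L},\qquad|x^\perp+y^\perp|^2=\frac{1+o(1)}L .
\]
If both $x$ and $y$ disagree with $e$ on $\xi$, then $|\xi\cdot(x^\perp+y^\perp)|\ge2-o(1)$. By Hoeffding's inequality this has probability at most $\alpha^{-2+o(1)}$. Hence
\begin{equation}
d(x,y)=d(x,e)+d(y,e)+O(\alpha^{-3/2}).\label{add}
\end{equation}

Use the Gaussian replacement from Lemma 4 and condition on $\xi\cdot e=1$. This gives $d(y,e)=\EE\,\HH((\|y\|_\infty+T)/t)+o_N(1)$ with $T$ symmetric. For $v\ge0$ and every real $h$ we have $\HH(v+h)+\HH(v-h)\ge2\HH(v)$. Also $\|y\|_\infty^2\le1-t^2$. Consequently
\[
m_y:=2AL\,d(y,e)\ge m(t)-o_N(1),\qquad m(t):=2AL\,\HH\big(\sqrt{1-t^2}/t\big).
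\]
Now $m(s_0)=1$, and $\dd\log m/\dd\log t=(1+o(1))2L$ between $s_0$ and $t$, by the Gaussian tail asymptotics. It follows that
\[
\log t-A\,d(y,e)\le f_0+\frac{\zeta\log m_y-m_y+1}{2L}+o_N(1),\qquad\zeta=1+o(1).
\]
The same argument bounds $\log s-A\,d(x,e)$ in terms of $m_x=2AL\,d(x,e)$. The function $\zeta\log m-m+1$ is at most $o(1)$ for all $m>0$, and at most $-c$ when $|m-1|\ge\delta/2$. Together with (\ref{add}), this proves (\ref{claim}).

Let $\psi(x,y)=c_2/L$ if the pair is not $\delta$-aligned, and $\psi(x,y)=0$ otherwise. Put $f=\ee^{-\beta P\hd+N\psi}$. Since $\EE\,\ee^{-\beta P\hd}\le\ee^{-NAd}$, it follows from (\ref{claim}), (\ref{entropy}) and Markov's inequality that
\[
\iint f(x,y)\,\dd x\,\dd y\le\ee^{N(2f_0+o(1/L))}
\]
with probability tending to one. Because $\sum_bw_{ab}=1$ for every $a$, Finner's generalization of H\"older's inequality \cite{finner} gives
\[
\int\prod_{a<b}f(J_a,J_b)^{w_{ab}}\prod_a\dd J_a\le\Big(\iint f\Big)^{M/2}.
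\]
In the other direction, the triangle inequality through $e_1$ gives $Z\ge Z_1(\beta)^M$. By Lemma 5, the Gibbs mean of $\exp(N\sum_{a<b}w_{ab}\psi(J_a,J_b))$ is at most $\ee^{NM\,o(1/L)}$. The total weight is $M/2$, so the event excluded in the theorem has Gibbs probability at most $\ee^{-NM(c_2\delta/2-o(1))/L}$. \done

Away from $H=1$, the entropy gained by following one feature competes with the cost of ignoring the rule. The relevant parameter, its critical value and the mean dissent from $B_*$ are
\[
\lambda=\frac{\beta|1-H|\,\alpha}{\log\alpha},\qquad\lambda_M=2\Big(1-\frac1M\Big),\qquad u=\frac1M\sum_au_a,\quad u_a=\hd(J_a,B_*).
\]
We say that a network has connectivity at least $\chi$ if $\sum_{a\in S,b\notin S}w_{ab}\ge\chi$ for every nonempty proper set $S$ of agents. The fully connected society has connectivity $H$.

\head{Theorem 3.} \emph{Fix $\beta,\chi>0$ and $0<\delta<1/4$, and let $\alpha\ge\alpha_0(\beta,\chi,\delta)$. On every regular network of connectivity at least $\chi$, the following hold typically.}

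\emph{(i) If $\lambda\le\lambda_M-\delta$, then $M^{-1}\sum_a\varrho(J_a)\le C/\sqrt{\log\alpha}$ and $|u-\frac12|\le\delta$. The links with $e(J_a)\ne e(J_b)$ carry at most a fraction $\delta$ of the total weight.}

\emph{(ii) If $\lambda\ge\lambda_M+\delta$, then $u\le\delta$ and $M^{-1}\sum_a|J_a-B_*|\le\delta$.}

\emph{(iii) If the society is fully connected then, whatever the value of $\lambda$, the dissent $u$ is within $\delta$ of $0$ or of $\frac12$.}

\smallskip
The function $\alpha/\log\alpha$ is increasing for $\alpha>\ee$, so the theorem identifies the consensus time
\begin{equation}
\alpha_*=\frac{2(1-1/M)}{\beta\,|1-H|}\,\log\frac1{|1-H|}.\label{time}
\end{equation}
More precisely, fix $\beta$, $\chi$ and $\delta$, and let $|1-H|>0$ be small enough. Then the conclusions of (i) hold for $\alpha_0\le\alpha\le(1-\delta)\alpha_*$, and those of (ii) hold for all $\alpha\ge(1+\delta)\alpha_*$.

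\prf We first obtain two lower bounds on $Z$, one for each phase. If $\lambda\le2$ and $\alpha$ is large, then $H+|1-H|\le2$ and $H\ge1/2$. The triangle inequality through $e_1$ gives
\[
Z\ge\ee^{-\lambda NLM\hd(e_1,B_*)}\,Z_1\big(\beta(H+|1-H|)\big)^M .
\]
Since $d(e_1,B_*)=\frac12+o_N(1)$, Lemma 5 and (\ref{vc}) yield
\begin{equation}
N^{-1}\log Z\ge-M\big(\ell+\lambda L/2+C\log L/L\big).\label{lowfeature}
\end{equation}

The hyperplanes orthogonal to the issues cut the sphere into at most $2(\ee\alpha)^N$ cells \cite{cover}. Restrict all agents to a common cell and to the cap of radius $1/L$ about $B_*$. They then have no interaction energy, and $u_a\le C/L$ by Lemma 1 and (\ref{vc}). By convexity, the sum over cells of the $M$th powers of the available measures is at least $(c/L)^{NM}[2(\ee\alpha)^N]^{1-M}$. So, for every $\lambda$,
\begin{equation}
N^{-1}\log Z\ge-(M-1)L-CM(\log L+\lambda).\label{lowrule}
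\end{equation}
For $\lambda\le3$ this gives $Z\ge\ee^{-CNML}$. Both terms of (\ref{energy}) are nonnegative, so in this range we typically have
\begin{equation}
\sum_{a<b}w_{ab}\,\hd(J_a,J_b)\le CML/\alpha.\label{agree}
\end{equation}

For the upper bounds we reduce the network to a path. The fractional form of the tree-packing theorem of Tutte and Nash-Williams \cite{tutte} provides a random spanning tree that contains each link with probability at most $2w_{ab}/\chi$. List the agents in depth-first order along this tree. The sum of $\hd$ over consecutive agents is at most twice its sum over the tree. Put $\nu=\beta\chi/4$, $\hd_1=0$ and $\hd_a=\hd(J_{a-1},J_a)$ for $a\ge2$. Let $\Psi$ be any function that is symmetric in the agents. Jensen's inequality over the random order, followed by (\ref{entropy}), gives
\begin{equation}
\frac1N\log\int\ee^{-\beta E+N\Psi}\prod_a\dd J_a\le\sup_J\Big[\Psi+\sum_a\big(\log t_a-\nu\alpha\hd_a-\lambda Lu_a\big)\Big]+M\,o_N(1).\label{path}
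\end{equation}

Put $\omega=\delta/100$ and fix a configuration on the path. Call agent $a$ \emph{defective} if $t_a=\tau$ or $\hd_a>L^2/\alpha$. For large $\alpha$, a defective agent has
\begin{equation}
\log t_a-\nu\alpha\hd_a\le-10L.\label{defect}
\end{equation}
Suppose that $a\ge2$ and that neither $a$ nor $a-1$ is defective. Then Lemma 4 applies to $(J_{a-1},J_a)$, by (\ref{vc}) and because $\bar s(J_{a-1})\ge t_{a-1}>\tau$. Call such an agent \emph{tight} if $t_a<\alpha^{-1+\omega}$ and \emph{loose} otherwise. For a loose agent, (\ref{pc}) and (\ref{vc}) give
\begin{equation}
|u_a-\tfrac12|\le\alpha^{-\omega/3}.\label{loose}
\end{equation}

Define
\[
\gamma_a=\log t_a+\ell+\theta\varrho(J_a)+\lambda L(\tfrac12-u_a)-\nu\alpha\hd_a .
\]
We claim that every configuration satisfies
\begin{equation}
\sum_a\gamma_a\le CML^{-1/2}\qquad\text{when }0\le\lambda\le\lambda_M-\delta.\label{main}
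\end{equation}
Every agent has $\gamma_a\le2L$, and a defective one has $\gamma_a\le-8L$. So a defective agent compensates for its successor and also for agent 1. A tight agent has $\gamma_a\le(-1+\omega+\lambda/2)L+\ell+1\le0$. A loose agent has $\gamma_a\le CL^{-1/2}$, by (\ref{pa}), (\ref{loose}) and the inequality $\varrho(y)\le\varrho_y+t\le\varrho_y+CL^{-1/2}$. This proves (\ref{main}) if some agent is defective. It also does so if $M\ge L^2$, since then $\gamma_1\le2M/L$.

It remains to treat $M<L^2$ with no defective agent. If all agents $a\ge2$ are tight, then
\[
\sum_a\gamma_a\le-(M-1)(1-\omega)L+M(\lambda L/2+\ell+1)\le M\big((\omega-\delta/2)L+\ell+1\big)\le0 .
\]
This is the step that determines $\lambda_M$. Otherwise some agent is loose. The numbers $u_a$ differ from one another by at most $L^4/\alpha$, so (\ref{loose}) gives $\lambda L|\frac12-u_a|\le1/L$ for every $a$. If $t_2\ge L^{-2}$, then (\ref{pb}) and $\varrho(x)\le\varrho_x+s$ give $\gamma_1\le CL^{-1/2}$. If $t_2<L^{-2}$, then $\gamma_1+\gamma_2\le-2\log L+2\ell+3\le0$. This completes the proof of (\ref{main}).

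To prove (i), take $\Psi=\theta\sum_a\varrho(J_a)$ in (\ref{path}). By (\ref{main}) and (\ref{lowfeature}), the Gibbs mean of $\ee^{N\Psi}$ is at most $\exp(CNML^{-1/2})$. This gives the bound on $\sum_a\varrho(J_a)$. The bound on $u$ follows from (\ref{cheb}) and (\ref{vc}). The statement on links follows from (\ref{agree}), (\ref{vc}), regularity and
\[
d\big(e(J_a),e(J_b)\big)\le d(J_a,J_b)+2\varrho(J_a)^2+2\varrho(J_b)^2 .
\]

To prove (ii), put $\lambda'=\lambda_M-\delta^2/2$ and take $\Psi=(\lambda-\lambda')LMu$. The right side of (\ref{path}) is then the one for $\lambda'$ and $\Psi=0$. By (\ref{main}) with $\delta^2/2$ in place of $\delta$, it is at most
\[
-M\lambda'L/2=-(M-1)L+M\delta^2L/4 .
\]
We have $\lambda-\lambda'\ge\max(\delta,\delta\lambda/3)$, so $\Psi\ge ML\delta^2(1/2+\lambda/6)$ when $u\ge\delta$. By (\ref{lowrule}), the Gibbs probability of $u\ge\delta$ is at most
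\[
\exp\big(-NM\big[\delta^2L(1/4+\lambda/6)-C(\log L+\lambda)\big]\big)\le\ee^{-NM}.
\]
When $u\le\delta$, Lemma 1 and (\ref{vc}) give $M^{-1}\sum_a|J_a-B_*|\le C\delta$. Running the argument with a smaller $\delta$ completes (ii).

To prove (iii), we may assume by (i) and (ii) that $1/2\le\lambda\le3$. Let $\mathcal A$ be the set of configurations in which at least $(1-\omega)M$ agents have both $u_a\ge\delta/2$ and $|u_a-\frac12|\ge\delta/2$. By (\ref{loose}), none of these agents is loose. Apart from agent 1, each of them is therefore tight, defective, or the successor of a defective agent. Take $\Psi=0$ on $\mathcal A$ and $\Psi=-\infty$ elsewhere. By (\ref{defect}), the supremum in (\ref{path}) is at most
\[
-(1-\omega)L\big((1-\omega)M-1\big)-\delta ML/5\le-(M-1)L-\delta ML/6 .
\]
Comparison with (\ref{lowrule}) shows that $\mathcal A$ has Gibbs probability at most $\ee^{-NM}$. In the fully connected society, (\ref{agree}) implies $M^{-1}\sum_a|u_a-u|\le CL/\alpha$. A configuration that satisfies this bound, and whose $u$ is farther than $\delta$ from both $0$ and $\frac12$, belongs to $\mathcal A$. \done

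The same estimates have a consequence for a single perceptron. Let $V_1,V_2,\dots$ be the measures of the cells into which the $P$ issues cut the sphere. These are the probabilities of the different labelings under a uniformly random coupling vector. The sums $\sum_jV_j^q$ define the multifractal spectrum studied by Weigt and Engel \cite{weigt}.

\head{Corollary.} \emph{Fix $q>1$. For large $\alpha$, with probability tending to one,
\begin{align*}
\frac1N\log\sum_jV_j^q&=-\frac q2\log(2\log\alpha)+O\Big(\frac{\log\log\alpha}{\log\alpha}\Big),\\
\max_jV_j^{1/N}&=\frac{1+O(\log\log\alpha/\log\alpha)}{\sqrt{2\log\alpha}}.
\end{align*}
For Gaussian issues, in contrast, $\max_jV_j^{1/N}\le C\log\alpha/\alpha$ and $N^{-1}\log\sum_jV_j^q\le-(q-1)\log(\alpha/(C\log\alpha))$.}

\prf Let $V(x)$ be the measure of the cell containing $x$, so that $\sum_jV_j^q=\int V(x)^{q-1}\dd x$. Two applications of Lemma 2 bound this by $\ee^{o(N)}\sup\,(\bar s(x)\,\bar t(x,y)^{q-1})^N$, where the supremum is over pairs in a common cell. Such pairs have $d\le CL/\alpha$ by (\ref{vc}). Take $K=\max(2,q/(q-1))$. If $\bar s=\tau$ or $\bar t<L^{-K}$, then $\bar s\,\bar t^{\,q-1}\le L^{-q}\le\ee^{-q\ell}$. Otherwise (\ref{pa}) and (\ref{pb}) give $\log(\bar s\,\bar t^{\,q-1})\le-q\ell+C\log L/L$. This bounds the sum from above, and hence also the largest cell.

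For the lower bounds, use the set of vectors from Lemma 5 with $p$ replaced by $p'=1/(\alpha L^2)$. Its measure is at least $\exp(-N(\ell+C\log L/L))$. By Markov's inequality, at least half of it has $\hd(y,e_1)\le4p'$. That half meets at most $(\ee/4p')^{4p'P}\le\ee^{CN/L}$ cells, so one of these cells has the required measure.

For Gaussian issues (\ref{vc}) still holds, and $\pi d$ is the angle between the vectors. Every cell then lies in a cap of radius $CL/\alpha$, which gives the last two bounds. \done

\emph{Discussion:} For a regular society with $H$ close to 1 and connectivity bounded below, we have found two successive forms of agreement. Once $\alpha$ exceeds a constant independent of $H$ and $M$, most neighbors agree on almost all issues while taking no position on $B$. Each of them follows a single feature. This lasts until the time $\alpha_*$ of (\ref{time}), when the society adopts $B$ or its opposite. In the fully connected society the dissent jumps from about $1/2$ to about $0$. The agreement with $\pm B$ then improves indefinitely, and by Theorem 1 it is never complete.

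The constant in (\ref{time}) comes from a simple balance. To share the opinions of a vector that weighs all features, each agent but the first must give up an entropy of about $N\log\alpha$. To share a single feature, each agent gives up only about $\frac12N\log\log\alpha$, but it contradicts $B_*$ on half of the issues. The two costs match when $M-1=\lambda M/2$. On the line $H=1$, as anticipated in \cite{neirotti}, no position on $B$ emerges. Even so, by (\ref{laws}) the opinions of neighbors converge faster than $1/\alpha$, although their synaptic vectors approach each other only logarithmically.

It is known that binary measurements cannot distinguish vectors close to a coordinate axis \cite{ai}, and that localized vectors can spoil universality in large deviations of random matrices \cite{cook}. Here the interaction drives the Gibbs measure itself onto such vectors. A calculation that keeps only the first two moments of the issues cannot detect this, and the Corollary shows that the difficulty is already present for one perceptron. At $q=2$, the replica symmetric expression derived for binary patterns in \cite{weigt} gives $N^{-1}\log\sum_jV_j^2=-\log\alpha+O(1)$, in a range where it is locally stable. The true value is $-\log(2\log\alpha)+o(1)$.

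Our results concern equilibrium, with $\alpha$ as the clock; they do not bound the relaxation time of a learning dynamics. We have not located the onset of the single-feature phase at moderate $\alpha$, nor treated irregular networks on which $F$ has several minimizers. On large sparse networks we have shown that most neighbors choose the same feature. Whether one feature then prevails across the whole society remains open.

\end{document}
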